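\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\concept}[1]{\textbf{#1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\title[Regularity and force thresholds]{Regularity and force thresholds for exponential stabilization of first-order dynamics in fully actuated systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kvalheim showed that a fully actuated second-order system on a compact manifold can exponentially stabilize the graph of any smooth vector field $X$, using unbounded force, and asked for the optimal hypotheses.
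We determine how much regularity and how much force are needed, with stability measured by the velocity error.
Continuous feedback can exponentially stabilize the graph of a continuous $X$ if and only if $X$ is little H\"older of exponent $1/2$ and has a continuous acceleration $\nabla_XX$.
For every such $X$ and every $\delta>0$, a static feedback of magnitude at most $|\nabla_XX|+\delta$ makes the graph locally exponentially stable and globally attracting.
Thus attracting every state takes arbitrarily little more force than staying on the graph.
If $X$ is smooth, this feedback can be chosen smooth and the graph normally attracting.
If the error may never exceed three times its initial value, then the least force is instead comparable to $\|\nabla_XX\|$ plus the squared $1/2$-H\"older seminorm of $X$, up to an additive term of order $\|X\|^2$.
\end{abstract}

\maketitle

\section{Introduction}

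Consider a second-order control system $\nabla_{\dot q}\dot q=F(u)$ on a compact Riemannian manifold $Q$.
Substituting a static feedback law gives an equation
\begin{equation}\label{eq:cl}
\nabla_{\dot q}\dot q=G(q,\dot q),
\end{equation}
and we call $G=F\circ u$ the force law.
Given a vector field $X$ on $Q$, we want \eqref{eq:cl} to imitate the reference dynamics $\dot q=X(q)$.
In particular, the \concept{velocity error}
\[
y=\dot q-X(q)
\]
should decay, so that solutions approach the graph $X(Q)\subset TQ$.

For smooth $X$ and a fully actuated system, Kvalheim \cite[Thm~1]{Kva26} achieved this with an intrinsic form of a construction of Koditschek \cite[sec.~3.3]{Kod87}.
Its simplest version is
\begin{equation}\label{eq:kod}
G(q,v)=\nabla_vX-\frac1\varepsilon\,(v-X(q)).
\end{equation}
This law makes $X(Q)$ globally exponentially stable.
For each $k$ and all sufficiently small $\varepsilon>0$, it also makes $X(Q)$ $k$-normally attracting and $k$-center bunching in the sense of \cite[Def.~1]{Kva26}.
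The optimal hypotheses for this theorem were left open \cite[sec.~6]{Kva26}.

The law \eqref{eq:kod} differentiates $X$ in every direction, and it is unbounded.
Motion along the graph, on the other hand, involves only the single derivative $\nabla_XX$ and a force of that size.
We keep full actuation throughout and ask how far each of these two gaps can be closed.

The regularity gap closes exactly at H\"older exponent $1/2$.
Call a continuous $X$ admissible if its modulus of continuity is $o(\sqrt r)$ and it has a continuous acceleration $\nabla_XX$ (Definition~\ref{def:adm}).
Theorem~\ref{th:rough} gives, for every admissible $X$, a continuous force law under which $y$ decays exponentially from every initial condition.
If $X$ is uniquely integrable, each solution also converges exponentially to a trajectory of $X$.
Theorem~\ref{th:lower} is the matching lower bound: if $X$ is not admissible, then no continuous force law makes the graph even locally exponentially stable.
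Time-varying, dynamic, and discontinuous controllers cannot lower the exponent, as long as their force is bounded.
These statements concern the velocity error, and the lower bound does not extend to mere asymptotic stability (Example~\ref{ex:shear}).

The force gap closes up to an arbitrarily small margin.
For every admissible $X$ and every $\delta>0$, Theorem~\ref{th:force} gives a force law with
\[
|G(q,v)|\le|\nabla_XX(q)|+\delta\qquad\text{for all }(q,v)\in TQ
\]
that makes the graph locally exponentially stable and globally attracting.
For smooth $X$ it can be chosen smooth and equal to \eqref{eq:kod} near the graph.
For example, a smooth flow by geodesics can be made globally attracting with arbitrarily small force, even if the flow is Anosov.
Corollary~\ref{cor:iff} deduces a necessary and sufficient condition for this kind of stabilization under a strict bound on the norm of the force.
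It covers any open convex constraint containing zero if the speed of $X$ is constant along trajectories.

The exponent $1/2$ also governs smooth vector fields once transients are restricted.
Theorem~\ref{th:overshoot} shows that the least force keeping $|y(t)|\le3|y(0)|$ is determined by $\nabla_XX$ and the $1/2$-H\"older seminorm of $X$, up to constant factors and an additive term of order $\|X\|^2$.

The closest earlier result is \cite[Thm~1]{Kva26}; see \cite{ST26} for a recent design on spheres.
The treatment of acceleration limits in \cite[sec.~8.4.4]{LaV06} constrains $\nabla_vX$ for all velocities $v$ under consideration, and not only for $v=X$.
Bounded backstepping \cite{FP98,MI04} and saturated tracking \cite{ZAS11} concern an equilibrium or a single trajectory in Euclidean space.
Approaching multiples of $X$ while accounting separately for kinetic energy is the idea of passive velocity field control \cite{LH99}, and we use it in section~\ref{sec:proof}.

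The exponent $1/2$ is familiar from terminal sliding mode and finite-time control \cite{BB98,FYM02,Cas25}, since the scalar field $X(q)=-|q|^\alpha\operatorname{sgn}q$ has continuous acceleration exactly when $\alpha>1/2$.
That restriction acts along trajectories.
Ours also acts across them, even when $\nabla_XX=0$.
Adding an integrator to a nonsmooth feedback that stabilizes a point was studied in \cite{CP91}.
Our proof of Theorem~\ref{th:rough} combines implicit Lyapunov functions \cite{Kor79,PEP15} with two devices from fluid mechanics, namely scale-by-scale mollification \cite{CET94} and averaging along the mollified flow \cite{Ise17}.

Section~\ref{sec:prelim} fixes the definitions.
Theorem~\ref{th:rough} is stated and proved in section~\ref{sec:rough}.
Theorem~\ref{th:force} is stated in section~\ref{sec:force} and proved in section~\ref{sec:proof}.
The lower bounds and their consequences are in section~\ref{sec:lower}, and section~\ref{sec:disc} lists what remains open.

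\section{Preliminaries}\label{sec:prelim}

Throughout, $Q$ is a compact connected smooth Riemannian manifold without boundary, and $\nabla$ is its Levi-Civita connection.
We fix a smooth isometric embedding $Q\subset\R^d$ \cite{Nas56}, regard vector fields as maps $Q\to\R^d$, and write points of $TQ$ as pairs $(q,v)$.
Let $\Pi_q$ be the orthogonal projection onto $T_qQ$ and let $\II$ be the second fundamental form, so that
\begin{equation}\label{eq:gauss}
\ddot q=\nabla_{\dot q}\dot q+\II_q(\dot q,\dot q).
\end{equation}
We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|$ for their suprema over $Q$.
The letter $c$ denotes positive constants that depend only on the embedded manifold $Q$ and may change from line to line.

A \concept{force law} is a continuous map $G$ on $TQ$ with $G(q,v)\in T_qQ$.
We do not assume that solutions of \eqref{eq:cl} are unique, and statements about solutions refer to all of them.
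An equation is \concept{uniquely integrable} if each initial condition has one maximal solution, and \concept{complete} if all maximal solutions are defined on $\R$.
Since $Q$ is compact, \eqref{eq:cl} is complete whenever $G$ is bounded.

\begin{Def}\label{def:stab}
Let $X$ be a continuous vector field and $G$ a force law.
The graph $X(Q)$ is \concept{invariant} if each of its points lies on a solution defined on $\R$ with $y\equiv0$.
It is \concept{exponentially stable} if it is invariant and there are $C,\nu,\rho>0$ such that every solution with $|y(0)|\le\rho$ satisfies
\[
|y(t)|\le Ce^{-\nu t}|y(0)|\qquad\text{for }t\ge0.
\]
It is \concept{globally attracting} if every maximal solution exists for all forward time and has $y(t)\to0$.
We say that $G$ \concept{reproduces} $X$ if, for every maximal solution $q$, there is a trajectory $\gamma$ of $X$ such that $|q-\gamma|+|\dot q-\dot\gamma|\to0$ exponentially as $t\to\infty$.
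\end{Def}

The velocity error is the quantity estimated in the proof of \cite[Thm~1]{Kva26}.
It is comparable to the distance from $X(Q)$ when $X$ is Lipschitz, but not in general.

For a continuous vector field $X$, put
\[
\omega(r)=\sup_{|q-q'|\le r}|X(q)-X(q')|,\qquad [X]=\sup_{r>0}\frac{\omega(r)}{\sqrt r}.
\]

\begin{Def}\label{def:adm}
An \concept{acceleration} of $X$ is a continuous vector field $a$ such that through each point of $Q$ there is a $C^2$ curve $\gamma\colon\R\to Q$ with
\begin{equation}\label{eq:acc}
\dot\gamma=X(\gamma),\qquad\nabla_{\dot\gamma}\dot\gamma=a(\gamma).
\end{equation}
We call $X$ \concept{admissible} if it has an acceleration and is \concept{little H\"older of exponent $1/2$}, meaning that $\omega(r)=o(\sqrt r)$ as $r\to0$.
\end{Def}

Every $C^1$ vector field is admissible, with $a=\nabla_XX$.
The acceleration of any admissible field is unique (Remark~\ref{rem:unique}), which justifies the notation $\nabla_XX$ used in the introduction.

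\section{Stabilizability of admissible vector fields}\label{sec:rough}

We will apply \eqref{eq:kod} to a smoothed copy of $X$ whose resolution depends on the state.
When the velocity error is about $s$, the feedback sees $X$ at length scale $s^2$ and time scale $s$.

\subsection{Smoothing across scales}

Let $X$ be admissible with acceleration $a$.
Put $g=a+\II(X,X)$ and
\begin{equation}\label{eq:eta}
\eta(s)=\sup_{0<t\le s}\Big(\frac{\omega(2t^2)}{t}+t\|X\|+\sup_{|q-q'|\le t\|X\|}|g(q)-g(q')|\Big).
\end{equation}
Then $\eta(s)\to0$ as $s\to0$.
For a family of vector fields $X_s$ that is smooth in $(s,q)\in(0,\infty)\times Q$, define
\[
E(s)=s^{-1}\|X_s-X\|+s\|\nabla X_s\|+\|\partial_sX_s\|+\|\nabla_XX_s-a\|.
\]

\begin{Lem}\label{lem:smooth}
There is a power of two $s_Q\le1$, depending only on $Q$, with the following property.
If $s_0\le s_Q$ is a power of two and $\eta(s_0)\le1$, then there is a smooth family $X_s$, independent of $s$ for $s\ge s_0$, such that
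\[
E(s)\le c\,\eta(\min\{2s,s_0\})\qquad\text{for }0<s\le s_0.
\]
\end{Lem}

\begin{proof}
Choose $s_Q$ so that the nearest-point retraction $P$ onto $Q$ is defined within distance $2s_Q^2$ of $Q$.
Fix $s\le s_0$ and write $\eta=\eta(s)\le1$.

Let $W$ be the convolution of $X\circ P$ with a standard mollifier supported in the ball of radius $s^2$.
If $q\in Q$ and $|x-q|\le s^2$, then $|X(P(x))-X(q)|\le\omega(2s^2)$.
Subtracting the constant $X(q)$ inside the convolution gives $|W-X|\le\omega(2s^2)$ and $|DW|\le c\,\omega(2s^2)/s^2$ on $Q$.
Also $|W|\le\|X\|$.
Hence the smooth vector field $\bar X=\Pi W$ satisfies
\[
\|\bar X-X\|\le\eta s,\qquad\operatorname{Lip}(\bar X)\le c\eta/s.
\]

Let $\psi^t$ be the flow of $\bar X$, and let $\gamma$ satisfy \eqref{eq:acc} with $\gamma(0)=q$.
For $|t|\le s$, Gr\"onwall's inequality in $\R^d$ gives $\operatorname{Lip}(\psi^t)\le c$ and $|\psi^t(q)-\gamma(t)|\le c\eta s^2$.
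Therefore $|\bar X(\psi^t(q))-\dot\gamma(t)|\le c\eta s$.
Since $\ddot\gamma=g(\gamma)$ and $|\dot\gamma|\le\|X\|$, we obtain
\begin{equation}\label{eq:taylor}
\|\bar X\circ\psi^t-X-tg\|\le c\eta s\qquad\text{for }|t|\le s.
\end{equation}

Define $f\colon Q\to\R^d$ by
\[
f=\frac1{2s}\int_{-s}^s\bar X\circ\psi^t\,dt,
\qquad\text{so that}\qquad
Df(\bar X)=\frac{\bar X\circ\psi^s-\bar X\circ\psi^{-s}}{2s}.
\]
The Lipschitz bounds give $\|Df\|\le c\eta/s$.
By \eqref{eq:taylor}, $\|f-X\|\le c\eta s$ and $\|Df(\bar X)-g\|\le c\eta$.
As $\|Df(X-\bar X)\|\le c\eta^2$, also $\|Df(X)-g\|\le c\eta$.

Put $Z_s=\Pi f$.
Differentiating $\Pi^2=\Pi$ shows that $\Pi(D_w\Pi)\Pi=0$, so
\[
\nabla_wZ_s=\Pi\,Df(w)+\Pi(D_w\Pi)(f-X).
\]
Using $\Pi g=a$, $s\le1$, and $s\|X\|\le\eta$, we conclude that
\begin{equation}\label{eq:Z}
s^{-1}\|Z_s-X\|+s\|\nabla Z_s\|+\|\nabla_XZ_s-a\|\le c\,\eta(s).
\end{equation}

Finally, fix a smooth $\theta\colon[1,2]\to[0,1]$ equal to $0$ near $1$ and to $1$ near $2$.
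For each power of two $h\le s_0/2$ and $s\in[h,2h]$, put
\[
X_s=(1-\theta(s/h))Z_h+\theta(s/h)Z_{2h},
\]
and put $X_s=Z_{s_0}$ for $s\ge s_0$.
The bounds \eqref{eq:Z} pass to these convex combinations, and $\|\partial_sX_s\|\le c\|Z_{2h}-Z_h\|/h\le c\,\eta(2h)$.
\end{proof}

\begin{Rem}\label{rem:unique}
The fields $Z_s$ are constructed without reference to $a$, and $a=\lim_{s\to0}\nabla_XZ_s$.
Thus $a$ is unique, and it vanishes wherever $X$ does.
\end{Rem}

Now let $X_s$ be any smooth family satisfying
\begin{equation}\label{eq:family}
\lim_{s\to0}E(s)=0,\qquad\|\partial_sX_s\|\le\tfrac12\quad\text{for all }s>0.
\end{equation}
Lemma~\ref{lem:smooth} provides one for every sufficiently small $s_0$.
Set $X_0=X$.
For each $(q,v)\in TQ$, the map $s\mapsto|v-X_s(q)|$ is $\frac12$-Lipschitz on $[0,\infty)$, so there is a unique $\sigma=\sigma(q,v)\ge0$ with
\begin{equation}\label{eq:sigma}
\sigma=|v-X_\sigma(q)|.
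\end{equation}
Since $\|X_\sigma-X\|\le\sigma/2$, the error $y=v-X(q)$ satisfies
\begin{equation}\label{eq:compare}
\tfrac12\sigma\le|y|\le\tfrac32\sigma.
\end{equation}
The implicit function theorem shows that $\sigma$ is smooth off $X(Q)$, and \eqref{eq:compare} then shows that it is continuous on $TQ$.

\begin{Lem}\label{lem:local}
Assume \eqref{eq:family}.
Let $\phi\colon(0,\infty)\to(0,\infty)$ be smooth, with $\phi(s)\to0$ as $s\to0$ and $\int_0^1ds/\phi(s)=\infty$.
Define $G_\phi(q,v)=a(q)$ on $X(Q)$, and elsewhere define
\begin{equation}\label{eq:law}
G_\phi(q,v)=\Big[\nabla_vX_s-\phi(s)\Big(\frac{v-X_s(q)}{s}+\partial_sX_s(q)\Big)\Big]_{s=\sigma(q,v)}.
\end{equation}
Then $G_\phi$ is a force law that is smooth off $X(Q)$, and $X(Q)$ is invariant.
Every solution either lies in $X(Q)$, or never meets $X(Q)$ and satisfies $\dot\sigma=-\phi(\sigma)$.
\end{Lem}

\begin{proof}
Off the graph, writing $v=X+y$ and using \eqref{eq:compare} gives
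\begin{equation}\label{eq:size}
|G_\phi(q,v)-a(q)|\le\|\nabla_XX_\sigma-a\|+\tfrac32\sigma\|\nabla X_\sigma\|+\tfrac32\phi(\sigma).
\end{equation}
The right side tends to $0$ with $\sigma$, so $G_\phi$ is continuous.
The curves \eqref{eq:acc} are solutions, so $X(Q)$ is invariant.

Along a solution off the graph, let $e=(v-X_\sigma)/\sigma$, a unit vector.
Differentiating \eqref{eq:sigma} yields
\[
\big(1+\ip{e}{\partial_sX_\sigma}\big)\dot\sigma=\ip{e}{G_\phi-\nabla_vX_\sigma}=-\big(1+\ip{e}{\partial_sX_\sigma}\big)\phi(\sigma).
\]
The common factor is at least $\frac12$, so $\dot\sigma=-\phi(\sigma)$.
A positive solution of this equation increases in backward time, and the integral condition prevents it from reaching $0$ in finite forward time.
\end{proof}

\subsection{Results}

\begin{Th}\label{th:rough}
Let $X$ be admissible and let $\nu>0$.
There is a force law $G$, smooth off $X(Q)$, such that \eqref{eq:cl} is complete, $X(Q)$ is invariant, and every solution satisfies
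\[
|y(t)|\le3e^{-\nu t}|y(0)|\qquad\text{for }t\ge0.
\]
If $X$ is uniquely integrable, then $G$ can be chosen so that, in addition, \eqref{eq:cl} is uniquely integrable and $G$ reproduces $X$.
\end{Th}

\begin{proof}
We may assume $\nu\ge2$.
Take $G=G_\phi$, where $\phi$ is as in Lemma~\ref{lem:local} and
\begin{equation}\label{eq:phi}
\nu s\le\phi(s)\le\nu s+\sqrt s.
\end{equation}
For instance, $\phi(s)=\nu s$ is allowed.
The lower bound and \eqref{eq:compare} give the decay estimate.
The upper bound keeps $\sigma$ bounded on bounded backward time intervals, so \eqref{eq:cl} is complete.

Suppose now that $X$ is uniquely integrable, and let $\Phi$ be its continuous flow.
Then \eqref{eq:cl} is uniquely integrable, because solutions on the graph are trajectories of $X$ and all other solutions stay where $G$ is smooth.
It remains to choose $\phi$ so that $G$ reproduces $X$.

For each integer $j\ge2$, choose $d_j\in(0,e^{-j}]$ so that
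\[
|x-x'|\le d_j\quad\Longrightarrow\quad|\Phi^{-t}(x)-\Phi^{-t}(x')|\le e^{-j}\quad\text{for }0\le t\le j+1.
\]
By uniqueness and the Arzel\`a--Ascoli theorem, there is $\epsilon_j>0$ such that every $C^1$ curve $\beta\colon[0,1]\to Q$ with $|\dot\beta-X(\beta)|\le\epsilon_j$ satisfies $|\beta(t)-\Phi^t(\beta(0))|\le d_j$.
Choose positive numbers $h_1,h_2,\ldots$ with $4h_1<1$, $4h_{j+1}<h_j$, and $6h_j\le\epsilon_{j+1}$.
Let $\vartheta\colon(0,\infty)\to[0,1]$ be smooth, equal to $0$ on each $[2h_j,3h_j]$ and to $1$ outside $\bigcup_j(h_j,4h_j)$.
Put
\[
\phi(s)=\nu s+\vartheta(s)\sqrt s.
\]
Each $[2h_j,3h_j]$ contributes $\nu^{-1}\log(3/2)$ to $\int_0^1ds/\phi$, so this integral diverges.
On the other hand,
\[
\int_{4h_j}^1\frac{ds}{\phi(s)}\le2+(j-1)\frac{\log4}{\nu}\le j+1.
\]

Take any solution and translate time so that $\sigma\le1$ at $t=0$.
By the last estimate and \eqref{eq:compare}, $|y(t)|\le\epsilon_j$ whenever $t\ge j\ge2$.
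Let $\gamma_j(t)=\Phi^{t-j}(q(j))$.
Then $|q-\gamma_j|\le d_j$ on $[j,j+1]$.
Evaluating at $t=j+1$ and flowing backward gives $|\gamma_{j+1}-\gamma_j|\le e^{-j}$ on $[0,j+1]$.
Hence $\gamma_j$ converges to a trajectory $\gamma$ of $X$, and $|q-\gamma|\le3e^{-j}$ on $[j,j+1]$.
Finally, $|\dot q-\dot\gamma|\le|y|+[X]\,|q-\gamma|^{1/2}$ also decays exponentially.
\end{proof}

\section{Stabilizability with bounded force}\label{sec:force}

For an admissible $X$ with acceleration $a$, let
\begin{equation}\label{eq:b}
b=a-\frac{\max\{0,\ip aX\}}{|X|^2}\,X,
\end{equation}
with $b=0$ at the zeros of $X$.
This is the acceleration needed to follow the orbits of $X$ without speeding up.
It is continuous, and $|b|\le|a|$.
Let $\Delta_X(q)\subset T_qQ$ be the convex hull of $0$, $a(q)$, and $b(q)$.

\begin{Th}\label{th:force}
Let $X$ be admissible with acceleration $a$, and let $\delta>0$.
There is a force law $G$, smooth off $X(Q)$, that makes $X(Q)$ exponentially stable and globally attracting and satisfies $\dist(G(q,v),\Delta_X(q))\le\delta$ on $TQ$.
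In particular,
\[
|G(q,v)|\le|a(q)|+\delta\qquad\text{for all }(q,v)\in TQ.
\]
Either of the following can be arranged in addition.
\begin{enumerate}
\item[(a)] If $X$ is uniquely integrable, then \eqref{eq:cl} is uniquely integrable and $G$ reproduces $X$.
\item[(b)] If $X$ is smooth and $\varepsilon>0$ is given, then $G$ is smooth on $TQ$ and equals \eqref{eq:kod} on a neighborhood of $X(Q)$.
\end{enumerate}
\end{Th}

\begin{Rem}
Normal attractivity and center bunching depend only on the dynamics near $X(Q)$.
So, for any $k$, (b) with small $\varepsilon$ retains both of these conclusions of \cite[Thm~1]{Kva26}.
Global exponential stability cannot be retained, since a bounded force reduces the speed at most linearly in time.
\end{Rem}

\begin{Ex}\label{ex:sphere}
On the round sphere $S^2\subset\R^3$, let
\[
X(q)=f(q_3)\,(-q_2,q_1,0)
\]
with $f$ continuous.
Since $q_3$ is conserved, $X$ is uniquely integrable, and it has an acceleration with $|a|=f(q_3)^2|q_3|(1-q_3^2)^{1/2}$.
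The case $f=1$ is \cite[Ex.~1]{Kva26}.
There any force bound above $1/2$ suffices for global attraction, while no bound below $1/2$ permits invariance.
Theorems~\ref{th:rough} and~\ref{th:force} also apply when $f$ is a nowhere differentiable function of H\"older exponent $2/3$.
For $f(q_3)=|q_3|^{1/2}$, Theorem~\ref{th:lower} below shows that no force law makes the graph exponentially stable.
\end{Ex}

\begin{Ex}
Let $Q$ be the unit tangent bundle of a closed hyperbolic surface, with the Sasaki metric, and let $X$ generate the geodesic flow.
The trajectories of $X$ are geodesics of $Q$, so $a=0$.
The graph of this Anosov vector field can therefore be made globally and normally attracting by a smooth force law of arbitrarily small supremum norm.
\end{Ex}

\section{Proof of Theorem~\ref{th:force}}\label{sec:proof}

\subsection{Reaching the graph of a smooth vector field}

The plan is to brake until the velocity is near the segment from $0$ to the target velocity, and then to speed up along this segment.
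A continuous law must interpolate between these two actions, which could create unwanted recurrent motion.
We prevent this with an intermediate layer in which the speed and the distance to the segment both decrease.

\begin{Lem}\label{lem:global}
Let $Y$ be a smooth vector field, let $L,r>0$ with $\|\nabla Y\|\le L$, and put $N(q,v)=|v-Y(q)|$.
There is a smooth force law $H$ such that:
\begin{enumerate}
\item[(i)] $\dist(H(q,v),\Delta_Y(q))\le65Lr$ on $TQ$;
\item[(ii)] $\dot N<0$ along solutions wherever $r\le N\le2r$;
\item[(iii)] every solution reaches $\{N\le2r\}$ in finite forward time.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $A=\nabla_YY$, and let $B=A-\alpha Y$, with $\alpha\ge0$, be the field \eqref{eq:b} for $Y$.
Then $|B|\le|A|\le L|Y|$ and $\ip BY\le0$.
Let $p=\lambda Y(q)$, with $\lambda\in[0,1]$, be the point of the segment $[0,Y(q)]$ nearest to $v$; take $\lambda=0$ if $Y(q)=0$.
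Put $z=v-p$.
The nearest-point property gives
\begin{equation}\label{eq:signs}
\ip zp\ge0,\qquad\ip z{Y-p}\le0.
\end{equation}
The maps $p$, $z$, $\lambda^2A$, and $\lambda^2B$ are continuous on $TQ$.
Over the zeros of $Y$ this follows from $|p|\le|Y|$ and $|B|\le|A|\le L|Y|$.

Put $R=2r$ and $K=4L$, and let $S(w)=Kw\min\{1,4R/|w|\}$, with $S(0)=0$.
Let $\chi_1,\chi_2$ be continuous functions of $|z|$ with values in $[0,1]$.
We require $\chi_1=1$ for $|z|\le R$ and $\chi_1=0$ for $|z|\ge2R$, and likewise $\chi_2=1$ for $|z|\le3R$ and $\chi_2=0$ for $|z|\ge4R$.
Define
\begin{align*}
H_{\rm in}&=\lambda^2A-S(z)+S(Y-p),\\
H_{\rm out}&=\chi_2\lambda^2B-S(z)-S(p),\\
H_0&=\chi_1H_{\rm in}+(1-\chi_1)H_{\rm out}.
\end{align*}
Since $|S|\le32Lr$, the force law $H_0$ is within $64Lr$ of $\Delta_Y$.
Steps 1--4 concern its solutions.

\emph{Step 1: the speed decreases where $|z|\ge2R$.}
Here $H_0=H_{\rm out}$ and $|v|\ge|z|>0$.
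Since $\ip pB\le0$ and $\lambda^2|B|\le L|p|$, we have $\chi_2\lambda^2\ip vB\le4RL|p|=KR|p|$.
Together with \eqref{eq:signs}, this gives
\[
\ip v{H_0}\le KR|p|-2KR|z|-K|p|\min\{|p|,4R\}.
\]
If $|p|\ge2R$, the right side is at most $-KR(|p|+|z|)$.
If $|p|\le2R$, then $|p|\le|z|$ and it is at most $-KR|z|$.
In both cases it is at most $-KR|v|/2$, so
\begin{equation}\label{eq:brake}
\frac d{dt}|v|\le-4Lr.
\end{equation}
Thus every solution reaches $\{|z|\le2R\}$.

\emph{Step 2: the distance to the segment decreases where $|z|\le3R$.}
Here
\[
H_{\rm in}-\lambda^2A=-Kz+S(Y-p),\qquad H_{\rm out}-\lambda^2A=-Kz-\alpha\lambda p-S(p),
\]
so $\ip z{H_0-\lambda^2A}\le-K|z|^2$ by \eqref{eq:signs}.
Fix a time $t_0$ and freeze $\lambda$ at its value then.
We have $|z(t)|\le|v(t)-\lambda Y(q(t))|$, with equality at $t_0$.
Since $\nabla_vY=\lambda A+\nabla_zY$ at $t_0$, the upper right Dini derivative there satisfies
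\[
D^+\tfrac12|z|^2\le\ip z{H_0-\lambda^2A}-\lambda\ip z{\nabla_zY}\le-3L|z|^2.
\]
With Step 1, this shows that $z\to0$ along every solution.

\emph{Step 3: $N$ decreases where $0<N\le R$.}
As $v-Y=z-(Y-p)$, \eqref{eq:signs} gives $|z|\le N$ and $|Y-p|\le N$.
So $H_0=\lambda^2A-K(v-Y)$ here.
Moreover,
\[
|\lambda^2A-\nabla_vY|\le(1-\lambda^2)|A|+LN\le2L|Y-p|+LN\le3LN.
\]
Therefore
\begin{equation}\label{eq:Ndot}
\dot N=N^{-1}\ip{v-Y}{H_0-\nabla_vY}\le-LN.
\end{equation}

\emph{Step 4: no solution has $N\ge R$ for all $t\ge0$.}
Suppose one does.
By Step 2 it is bounded in forward time and $z\to0$.
By the Arzel\`a--Ascoli theorem, a sequence of its time translates converges locally uniformly to a solution with $z\equiv0$ and $N\ge R$.
On this limit, $v=\lambda Y$ and $(1-\lambda)|Y|\ge R$, so $\lambda=\ip vY/|Y|^2$ is $C^1$.
The equation of motion reads
\[
\dot\lambda Y+\lambda^2A=\lambda^2A+S((1-\lambda)Y).
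\]
Hence $\dot\lambda\ge KR/\|Y\|$ for all $t\ge0$, which contradicts $\lambda\le1$.

\emph{Step 5: smoothing.}
Using a partition of unity, choose smooth force laws $H_j$ with $|H_j-H_0|\le1/j$ on $TQ$.
If $1/j<Lr$, then $H_j$ satisfies (i), and it satisfies (ii) by \eqref{eq:Ndot}.
Since $|z|\ge|v|-\|Y\|$, \eqref{eq:brake} shows that each of its solutions enters and remains in the compact set $\{|v|\le\|Y\|+2R\}$.
If (iii) failed for infinitely many $j$, we would obtain solutions for these $H_j$ that lie in this set and have $N>R$ for all $t\ge0$.
A subsequence would converge locally uniformly to a solution for $H_0$, contradicting Step 4.
So $H=H_j$ works for large $j$.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{th:force}]
Fix $\phi$ as in the proof of Theorem~\ref{th:rough}, with $\nu=2$.
This choice does not depend on the family $X_s$.
For a small power of two $r$, take the family of Lemma~\ref{lem:smooth} with $s_0=r$, and let $G_\phi$ be the law \eqref{eq:law}.
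Apply Lemma~\ref{lem:global} with this $r$, with $Y=X_r$, and with $L=1+\|\nabla Y\|$.
Let $\zeta\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
\begin{equation}\label{eq:glue}
G=\zeta(N/r)\,G_\phi+(1-\zeta(N/r))\,H.
\end{equation}
Since $X_s=Y$ for $s\ge r$, \eqref{eq:sigma} shows that $\{\sigma\ge r\}=\{N\ge r\}$ and that $\sigma=N$ on this set.

We first check the force bound.
As $r\to0$, Lemma~\ref{lem:smooth} gives $Lr\to0$, $Y\to X$, and
\[
\nabla_YY=\nabla_XY+\nabla_{Y-X}Y\to a
\]
uniformly.
The field \eqref{eq:b} for $Y$ also converges uniformly to $b$.
This is clear where $|X|$ is bounded below.
Near the zeros of $X$ both fields are small, because they are bounded by $|\nabla_YY|$ and $|a|$, and $a$ vanishes at these zeros.
Hence $\Delta_Y\to\Delta_X$ uniformly in the Hausdorff distance, and $H$ is within $\delta$ of $\Delta_X$ for small $r$.
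By \eqref{eq:size} and \eqref{eq:phi}, the supremum of $|G_\phi-a|$ over $\{N\le2r\}$ also tends to $0$.
The $\delta$-neighborhood of $\Delta_X(q)$ is convex, so $G$ satisfies the required bound for small $r$.

On the compact shell $\{r\le N\le2r\}$, both $G_\phi$ and $H$ give $\dot N<0$.
So does $G$, because $\dot N$ is affine in the force.
With Lemma~\ref{lem:global}(iii), it follows that every solution enters and remains in $\{N<r\}=\{\sigma<r\}$.
This is a neighborhood of $X(Q)$ on which $G=G_\phi$.
Exponential stability, global attraction, and (a) now follow from the proof of Theorem~\ref{th:rough}.

For (b), take $Y=X$ and replace $G_\phi$ in \eqref{eq:glue} by the law \eqref{eq:kod}.
That law gives $\dot N=-N/\varepsilon$, and it is within $2r(L+1/\varepsilon)$ of $a$ on $\{N\le2r\}$.
The same argument therefore applies for small $r$.
\end{proof}

\section{Lower bounds on regularity and force}\label{sec:lower}

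\subsection{Non-stabilizability below the threshold}

An \concept{$M$-curve} is a $C^1$ curve in $Q$ whose velocity is locally absolutely continuous and satisfies $|\nabla_{\dot q}\dot q|\le M$ almost everywhere.
Part (b) below refers only to such curves, so it applies to any controller with force at most $M$.

\begin{Th}\label{th:lower}
Let $X$ be a continuous vector field.
\begin{enumerate}
\item[(a)] If a force law $G$ makes $X(Q)$ exponentially stable, then $X$ is admissible, with acceleration $a(q)=G(q,X(q))$.
\item[(b)] Let $C,M,\rho>0$.
Suppose that through each point of $Q$ there is a trajectory $\R\to Q$ of $X$ that is an $M$-curve.
Suppose also that each $(q,v)$ with $|v-X(q)|\le\rho$ is the initial condition of an $M$-curve with $|y(t)|\le C|y(0)|$ on $[0,1]$.
Then
\[
\limsup_{r\to0}\frac{\omega(r)}{\sqrt r}\le(4C+5)\sqrt{2M}.
\]
\end{enumerate}
\end{Th}

\begin{proof}
In (a), invariance already shows that $G(q,X(q))$ is an acceleration, so only $\omega$ needs to be estimated.
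Let $C,\rho$ be as in Definition~\ref{def:stab} in that case.
Fix any $m>0$ in case (a), and any $m>2M$ in case (b).

Let $r>0$ be small, let $|q-q'|\le r$, and put $\tau=\frac12\sqrt{r/m}$.
Take a trajectory $\gamma$ of $X$ with $\gamma(\tau)=q$ that is a solution of \eqref{eq:cl} in case (a) and an $M$-curve in case (b).
We aim a second curve from $p=\gamma(0)$ toward $q'$.
Put
\[
w=\tau^{-1}\Pi_p(q'-q),\qquad\text{so that}\qquad|w|\le2\sqrt{mr}.
\]
For small $r$ we have $|w|\le\rho$ and $\tau\le1$.
The hypothesis then gives a solution, respectively an $M$-curve, $\beta$ with $\beta(0)=p$, $\dot\beta(0)=X(p)+w$, and
\begin{equation}\label{eq:err}
|\dot\beta-X(\beta)|\le2C\sqrt{mr}\qquad\text{on }[0,\tau].
\end{equation}

Both curves have speed at most $\|X\|+C\rho$.
So, as $r\to0$, the states $(\beta,\dot\beta)$ and $(\gamma,\dot\gamma)$ stay within $o(1)$ of $(p,X(p))$ on $[0,\tau]$, uniformly in all choices.
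Now use \eqref{eq:gauss} and uniform continuity on compact sets, applied to $G+\II$ in case (a) and to $\II$ in case (b).
It follows that, for all sufficiently small $r$,
\begin{equation}\label{eq:rel}
|\ddot\beta-\ddot\gamma|\le m\qquad\text{almost everywhere on }[0,\tau].
\end{equation}
For such $r$ we may also assume that
\begin{equation}\label{eq:aim}
|\tau w-(q'-q)|\le|\Pi_p-\Pi_q|\,r+cr^2\le c\,(\tau\|X\|+r)\,r\le r/8.
\end{equation}

Since $m\tau^2/2=r/8$, integrating \eqref{eq:rel} and using \eqref{eq:aim} gives
\[
|\beta(\tau)-q'|\le r/4,\qquad|\dot\beta(\tau)-X(q)|\le|w|+m\tau\le\tfrac52\sqrt{mr}.
\]
Combine these with \eqref{eq:err} and take the supremum over $q,q'$.
We find $r_0>0$ such that
\[
\omega(r)\le\omega(r/4)+(2C+\tfrac52)\sqrt{mr}\qquad\text{for }r\le r_0.
\]
Iterating, and using $\omega(r/4^j)\to0$, we obtain
\begin{equation}\label{eq:holder}
\omega(r)\le(4C+5)\sqrt{mr}\qquad\text{for }r\le r_0.
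\end{equation}
Let $m\to0$ in case (a) and $m\to2M$ in case (b).
\end{proof}

\begin{Ex}\label{ex:shear}
On the flat torus $(\R/2\pi\mathbb Z)^2$, let $X=(f(q_2),0)$ with $f$ continuous.
The graph is invariant under zero force.
By Theorems~\ref{th:rough} and~\ref{th:lower}, it can be made exponentially stable exactly when $f$ is little H\"older of exponent $1/2$.

For every continuous $f$, however, the law $G=X-v$ makes the graph globally asymptotically stable.
Indeed, $v_2(t)=e^{-t}v_2(0)$, so $q_2$ converges and stays in an interval of length $|y_2(0)|$.
Solving $\dot v_1=f(q_2)-v_1$ shows that $y_1\to0$, and that $|y_1(t)|$ is at most $|y_1(0)|$ plus the oscillation of $f$ on this interval.
Thus Theorem~\ref{th:lower}(a) fails if exponential stability is replaced by asymptotic stability.
\end{Ex}

\subsection{The least force}

Let $\cA\subset TQ$ be the set of available covariant accelerations.
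For a manipulator with inertia matrix $\mathbb M(q)$, gravity torque $\tau_0(q)$, and motor torques in an open convex set $\mathcal T$, its fibers are $\mathbb M(q)^{-1}(\mathcal T-\tau_0(q))$.
This set contains the zero section when the motors can hold every configuration at rest.

\begin{Cor}\label{cor:iff}
Let $X$ be a continuous vector field, and let $\cA\subset TQ$ be an open set with convex fibers that contains the zero section.
Assume that the fibers of $\cA$ are balls centered at $0$, or that $|X|$ is constant along each trajectory of $X$.
Then the following are equivalent.
\begin{enumerate}
\item[(i)] Some force law with values in $\cA$ makes $X(Q)$ exponentially stable.
\item[(ii)] Some force law with values in $\cA$ makes $X(Q)$ exponentially stable and globally attracting.
\item[(iii)] $X$ is admissible and its acceleration takes values in $\cA$.
\end{enumerate}
\end{Cor}

\begin{proof}
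Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{th:lower}(a).
Assume (iii).
Then $b$ takes values in $\cA$, since $|b|\le|a|$ under the first assumption and $b=a$ under the second.
The compact set $\bigcup_q\Delta_X(q)$ therefore lies in $\cA$, and Theorem~\ref{th:force} with small $\delta$ gives (ii).
\end{proof}

\begin{Ex}\label{ex:pendulum}
Openness and convexity of $\cA$ alone are not enough.
For the pendulum $\ddot q=u-\sin q$ on the circle with $|u|<1$, the field $X=\sqrt{4+2\cos q}$ has $a=-\sin q$, so (iii) holds.
But $u(q,0)-\sin q$ changes sign for every continuous feedback.
The closed loop thus has an equilibrium off the graph, and (ii) fails.
\end{Ex}

The small forces of Theorem~\ref{th:force} may let the error grow before it decays.
Let $M_*(X)$ be the infimum of $\sup|G|$ over force laws that make $X(Q)$ exponentially stable and globally attracting, with $|y(t)|\le3|y(0)|$ for all solutions and all $t\ge0$.

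\begin{Th}\label{th:overshoot}
Let $X\not\equiv0$ be admissible with acceleration $a$, and put $\mu=\|a\|+[X]^2+\|X\|^2$.
Then
\[
c^{-1}\mu\le M_*(X)+\|X\|^2\le c\mu,
\]
where $c$ depends only on the embedded manifold $Q$.
\end{Th}

\begin{proof}
Replacing $X$ by $\kappa X$ and $G(q,v)$ by $\kappa^2G(q,v/\kappa)$, with $\kappa>0$, only rescales time.
It multiplies $\mu$, $M_*$, and $\|X\|^2$ by $\kappa^2$, so we may normalize freely.

For the lower bound, let $G$ be a bounded law as in the definition of $M_*$, normalized so that $\sup|G|+\|X\|^2=1$.
Then $\|a\|\le1$.
Repeat the proof of Theorem~\ref{th:lower} with $C=3$ and $m=2+17\max_{|v|=1}|\II(v,v)|$.
If $2\sqrt{mr}\le1$, then $|\dot\gamma|\le1$ and $|\dot\beta|\le4$, so \eqref{eq:rel} follows directly from \eqref{eq:gauss}.
The range of $r$ in which \eqref{eq:aim} holds can also be chosen to depend only on $Q$.
Thus \eqref{eq:holder} holds with $r_0$ depending only on $Q$.
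Since $\omega\le2$, we get $[X]\le\max\{17\sqrt m,2/\sqrt{r_0}\}$, and hence $\mu\le c$.

For the upper bound, normalize $\mu\le1$ to be a small constant depending only on $Q$.
By \eqref{eq:eta}, $\eta(s_Q)\le c\sqrt\mu$, so Lemma~\ref{lem:smooth} applies with $s_0=s_Q$.
Multiply the resulting family by $\zeta(s/s_Q)$, with $\zeta$ as in \eqref{eq:glue}.
The new family is unchanged for $s\le s_Q$ and vanishes for $s\ge2s_Q$.
Since $\|X_{s_Q}\|+\|a\|\le c\sqrt\mu$, it satisfies
\[
s\|\nabla X_s\|+\|\partial_sX_s\|+\|\nabla_XX_s-a\|\le c\sqrt\mu\qquad\text{for all }s>0.
\]
So \eqref{eq:family} holds if $\mu$ was chosen small enough.
Take $\phi(s)=s/(1+s)$.
By Lemma~\ref{lem:local} and \eqref{eq:compare}, $G_\phi$ has the properties required in the definition of $M_*$.
By \eqref{eq:size}, $\sup|G_\phi|\le c$.
As $\mu$ is a constant depending only on $Q$, this is the upper bound.
\end{proof}

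\begin{Ex}
On the flat torus, the smooth fields $X_j=(\sin jq_2,0)$ have $a=0$, $\|X_j\|=1$, and $[X_j]^2$ of order $j$.
Each graph can be made exponentially stable and globally attracting with arbitrarily small force.
Yet $M_*(X_j)$ has order $j$ as $j\to\infty$.
\end{Ex}

\section{Discussion}\label{sec:disc}

For fully actuated systems on compact manifolds, exponential stabilization of the velocity error by continuous feedback is possible exactly for admissible vector fields.
Under a strict bound on the norm of the force, the only further condition for global attraction is that the reference motions themselves respect the bound.
Limiting the overshoot adds a cost measured by the squared $1/2$-H\"older seminorm.

Three questions are not settled here.
First, does Corollary~\ref{cor:iff} hold for every open convex $\cA$ containing the zero section?
Our proof needs the extra vertex $b$ of $\Delta_X$, which lets the system follow an orbit of $X$ without gaining energy.
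Second, what happens at the critical bound $\sup|G|=\|a\|$, where there is no spare force at the maxima of $|a|$?
Third, Example~\ref{ex:shear} shows that asymptotic stabilization has no H\"older threshold.
If a continuous graph is invariant under some uniquely integrable force law, can it always be made asymptotically stable by another?

\end{document}
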